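# Agglomerative Clustering and Continuous Criteria: A Converse to the Sum-of-Splits Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single-linkage hierarchy of $N$ entities maximizes the sum of the splits of its clusters. We ask whether other agglomerative methods have an objective function of any comparable kind. For complete linkage, average linkage (weighted or not), and the Ward, centroid and median methods, every continuous additive criterion fails to single out the output on an open set of Euclidean data with six entities. Among continuous space-conserving updates that are associative or independent of cluster sizes, only single linkage escapes this failure on general dissimilarities. We then allow criteria that combine $k$ continuous statistics per cluster in an arbitrary continuous way. To single out the complete-linkage, average-linkage or Ward hierarchy on all tie-free data, $k=\Theta(N)$ is necessary and sufficient, whereas $k=1$ suffices for single linkage. These impossibility results also hold for criteria on bipartitions.

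**Résumé:** Parmi sept méthodes agglomératives classiques, seule celle du lien simple fournit, pour tout $N$ et sur un ensemble dense de données, l'unique optimum d'un critère additif continu. Pour le lien complet, le lien moyen et la méthode de Ward, un critère continu qui désigne la bonne hiérarchie en l'absence d'ex aequo exige $\Theta(N)$ statistiques continues par classe.

**Keywords:** Hierarchy; Partition; Split; Objective function; Lance–Williams formula; Borsuk–Ulam theorem.

## 1. Introduction

A clustering method can be specified by a procedure or by a criterion to be optimized. Single linkage has both descriptions. Each of its partitions has maximum split (Delattre and Hansen 1980), and its hierarchy has maximum sum of splits (Hansen, Jaumard and Frank 1989, Theorem 1). The latter authors remarked that they knew of no global criterion optimized by complete linkage or by average linkage. Dasgupta (2016) raised the same concern, and Owsiński (2026) still notes the lack of a general theory relating agglomerative methods to optimality.

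Many candidate criteria have been examined. Hansen and Delattre (1978) and Dasgupta and Laber (2024) compare complete linkage with minimum diameter partitions. Moseley and Wang (2017) and Cohen-Addad et al. (2019) show that average linkage approximates variants of Dasgupta's criterion, and Charikar, Chatziafratis and Niazadeh (2019) prove these ratios tight. Cohen-Addad et al. (2019), Roch (2022) and Ando and Tsukuba (2026) describe large families of criteria which behave correctly on ultrametric data. Roch also shows that several classical methods are greedy algorithms for members of his family. These studies leave open whether some other criterion is optimized exactly.

Jardine and Sibson (1971) and Carlsson and Mémoli (2010) characterize single linkage by axioms on the map from data to dendrograms. Their theorems do not decide the question either. In particular, a discontinuous method may well optimize a continuous criterion, since optimal solutions can jump.

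The question needs some restriction on the criterion, for otherwise the criterion could simply run the algorithm. We only restrict how it combines information from the interiors of different clusters. We assume no symmetry, monotonicity, scale invariance or computability. The main results are the following.

(a) *Additive criteria.* Let each cluster be scored by an arbitrary function of its rows in the dissimilarity matrix, and add the scores. If the total is continuous, it cannot single out the output of any of the six other classical methods, even on a dense set of data (Theorem 1). Among continuous space-conserving updates that are associative or independent of cluster sizes, the existence of such a criterion characterizes single linkage (Theorem 2).

(b) *Non-additive criteria.* Let each cluster supply $k$ continuous statistics, combined by any continuous function. If the criterion singles out the output of complete linkage, average linkage or Ward's method whenever no tie occurs, then $k=\Omega(N)$ (Theorem 3). For hierarchies this order is attained (Theorem 4).

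The paper is organized as follows. Definitions are given in Section 2. Section 3 recalls the optimality of single linkage and shows that many other methods can be made to imitate complete linkage. Results (a) and (b) are proved in Sections 4 and 5. Section 6 gives two impossibility theorems without continuity, and shows what remains possible at a fixed precision. Conclusions are drawn in Section 7.

## 2. Problem Statement

Let $O$ be a set of $N$ entities. A *matrix* $d$ assigns a positive dissimilarity to each pair of distinct entities. It is *Euclidean* if its entries are the squared distances between $N$ points of $\mathbb R^{N-1}$. A matrix with all entries close enough to 1 is Euclidean, and is also a matrix of unsquared Euclidean distances.

An *agglomerative method* starts from the singletons, with *links* $\ell(\{a\},\{b\})=d(a,b)$. At each step it fuses two clusters $A,B$ with smallest link and sets, for every other cluster $C$,

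$$\ell(A\cup B,C)=\Phi_{ijk}(u,v,w),\qquad u=\ell(A,C),\quad v=\ell(B,C),\quad w=\ell(A,B). \tag{1}$$

Here $i,j,k$ are the sizes of $A,B,C$. The functions $\Phi_{ijk}$ are continuous, and the update is symmetric in $A$ and $B$. This extends the formula of Lance and Williams (1967). The classical cases are listed in Table 1.

**Table 1. The classical methods**

| Method | $\Phi_{ijk}(u,v,w)$ |
|---|---|
| Single linkage | $\min(u,v)$ |
| Complete linkage | $\max(u,v)$ |
| Average linkage | $(iu+jv)/(i+j)$ |
| Weighted average linkage | $(u+v)/2$ |
| Ward | $w+[(i+k)(u-w)+(j+k)(v-w)]/(i+j+k)$ |
| Centroid | $(iu+jv)/(i+j)-ijw/(i+j)^2$ |
| Median | $(u+v)/2-w/4$ |

A method is *strict* if, for $0<w\le\min(u,v)$, one has $\Phi_{ijk}(u,v,w)\ge w$, with equality exactly when $u=v=w$. Complete linkage, both average linkages and Ward's method are strict. So are the flexible methods $(1-\beta)(u+v)/2+\beta w$ with $\beta<1$. Single linkage is not.

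We treat hierarchies and partitions together. Fix one of the following two meanings for a *classification* $X$.

- $X$ is a partition of $O$ into a given number $M\ge2$ of clusters. Its *parts* are its clusters.
- $X$ is a hierarchy, identified with its $2N-1$ clusters. Its *parts* are the two clusters fused last, and we put $M=2$.

An *output* is a classification produced by some run of the method. A matrix is *tie-free* if at each step a single pair of clusters has the smallest link. A *criterion* is a real function $F(X,d)$, to be maximized over $X$. It *agrees* with the method at $d$ if it has exactly one maximizer there and that maximizer is an output. Uniqueness is required in order to exclude constant criteria.

Let $d[C]$ denote the entries with at least one index in $C$. Let $d^X$ denote the entries between different parts of $X$. A criterion is *additive* if

$$F(X,d)=g_X(d^X)+\sum_{C\text{ part of }X}f_{X,C}(d[C])$$

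for some functions $g_X$ and $f_{X,C}$. These functions may depend on the whole of $X$.

Any sum, over the clusters $C\ne O$ of $X$, of functions of $d[C]$ is additive. This covers sums of splits, of diameters, of squared errors and of silhouettes. Any sum of scores of triples of entities is additive. So is any *fusion sum*, that is, a sum over the fusions $(A,B)$ of a hierarchy $X$ of functions $f_{X,A,B}$ of the entries between $A$ and $B$. The criteria of Dasgupta, Moseley and Wang, Cohen-Addad et al., Roch, and Ando and Tsukuba are fusion sums.

We use only one consequence of additivity. Let $\xi$ be a group of entries inside one part of $X$ and $\zeta$ a group inside another part. With all other entries fixed,

$$F(X;\xi,\zeta)+F(X;\xi',\zeta')=F(X;\xi,\zeta')+F(X;\xi',\zeta). \tag{2}$$

Finally, a criterion has *width* $k$ if

$$F(X,d)=\Psi_X\big(d^X;\ \sigma_{X,C}(d[C]),\ C\text{ part of }X\big),$$

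where $\Psi_X$ is continuous and each *summary* $\sigma_{X,C}$ is a continuous map into $\mathbb R^k$. The sum of splits, the diameter of a partition and the ratio of split to diameter have width 1. Width $k$ also covers every criterion computed from the leaves to the root by a continuous recursion which keeps $k$ numbers per cluster and reads, at each fusion, the entries between the fused clusters.

## 3. Properties of Single Linkage and of Strict Methods

The *split* $s(C)$ of a cluster $C\neq O$ is the smallest entry between $C$ and $O\setminus C$. The optimality statements below are due to Hansen, Jaumard and Frank (1989) and to Delattre and Hansen (1980). We include a proof because we also need uniqueness.

**Proposition 1** *At every tie-free matrix, single linkage agrees with $\sum_{C\in X,\,C\ne O}s(C)$ on hierarchies and with $\min_{C\in X}s(C)$ on partitions. Both criteria are continuous, additive and of width 1.*

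*Proof.* Let $G_\lambda$ be the graph of the pairs with dissimilarity less than $\lambda$, and let $\kappa$ be its number of components. Then $s(C)\ge\lambda$ if and only if $C$ is a union of components. A hierarchy contains at most $2\kappa-2$ such clusters other than $O$. If it contains that many, it contains every component. The single-linkage hierarchy attains this bound for all $\lambda$, and the sum of splits is the integral over $\lambda>0$ of the number of these clusters. Hence every maximizer contains all components of all $G_\lambda$. Without ties, these are all the single-linkage clusters.

Let $\lambda$ be the split of the single-linkage partition into $M$ clusters. Without ties its clusters are the components of $G_\lambda$, so no other partition into $M$ clusters has split at least $\lambda$. The last assertion follows from the definitions, the second criterion being a function of $d^X$. ∎

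**Lemma 1** *Fix a strict method, integers $N,n$ and $\varepsilon>0$. There are closed intervals $I_1<\dots<I_n$ of positive length in $(1,1+\varepsilon)$ with the following property. Suppose that each entry of $d$ lies in some $I_r$, and call $r$ its rank. Define the rank of a pair of clusters as the largest rank of an entry between them. Then, at each step of any run, a pair of smaller rank has a smaller link than a pair of larger rank.*

*Proof.* For a compact interval $J\subset(1,\infty)$, let $T(J)$ be the smallest interval containing $J$ and all values $\Phi_{ijk}(u,v,w)$ with

$$i+j+k\le N,\qquad 1\le w\le\min(u,v),\qquad \max(u,v)\in J.$$

These arguments form a compact set. By strictness each value either exceeds $w$ or equals $u=v=w\in J$, and so exceeds 1. Thus $T(J)$ is a compact interval in $(1,\infty)$. As $\Phi_{ijk}(1,1,1)=1$, continuity gives $\max T(J)\to1$ when $\max J\to1$. We may therefore choose $I_n,I_{n-1},\dots,I_1$, in this order, so that $T^N(I_1)<\dots<T^N(I_n)$.

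We claim that after $g$ fusions each pair of rank $r$ has its link in $T^g(I_r)$. This holds for $g=0$. Suppose it holds for $g$, and that $A$ and $B$ are fused next. The rank $r$ of $(A\cup B,C)$ is the larger of the ranks of $(A,C)$ and $(B,C)$. In (1) we thus have $\max(u,v)\in T^g(I_r)$ and $1\le w\le\min(u,v)$, so the new link lies in $T^{g+1}(I_r)$. Unchanged links satisfy the claim because $J\subseteq T(J)$. ∎

To use Lemma 1 we prescribe only the smallest ranks. Take disjoint sets $L,R,E\subset O$, with $L$ and $R$ non-empty and $|E|=M-2$. Give ranks at most $n_0$ to some *low* pairs of entities, none of which joins $L$ to $R$ or meets $E$. Give all other pairs distinct ranks above $n_0$, in three successive groups:

1. the pairs which neither meet $E$ nor join $L$ to $R$;
2. the pairs joining $L$ to $R$;
3. the pairs meeting $E$.

The *first phase* of a run consists of its fusions of rank at most $n_0$.

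**Lemma 2** *Suppose that after the first phase every cluster disjoint from $E$ meets exactly one of $L$ and $R$. Then the rest of the run has no ties and is determined by these clusters. The parts of the output are the union of the clusters meeting $L$ (the left part), the union of those meeting $R$ (the right part), and the singletons of $E$.*

*Proof.* After the first phase all pairs of clusters have ranks above $n_0$. Different pairs then have different ranks, so Lemma 1 determines every step. Two clusters on the same side have a rank in the first group. Two clusters on opposite sides have a rank in the second group. Pairs involving $E$ come last. ∎

The low pairs used below form short paths on which the method builds a greedy matching. A relation between complete linkage and greedy matchings was used for complexity purposes by Greenlaw and Kantabutra (2008).

## 4. Additive Criteria

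Consider six entities $p,q,a,a',b,b'$ and a matrix $d^\circ$ with

$$d^\circ(p,q)=d^\circ(q,a),\qquad d^\circ(a,a')=d^\circ(a,b)=d^\circ(b,b').$$

Write $x=d(p,q)$, $z=d(a,a')$ and $t=d(b,b')$. We call $d^\circ$ a *switch* if there are an open cube $U$ centered at $d^\circ$ and classifications $Y$, $X$ and $X'\ne X$ such that, for $d\in U$:

(i) if $x>d(q,a)$, the only output is $Y$;

(ii) if $x<d(q,a)$ and $\min(z,t)<d(a,b)$, the only output is $X$;

(iii) if $x<d(q,a)$ and $\min(z,t)>d(a,b)$, the only output is $X'$.

We also require that $\{p,q,a,a'\}$ lie in one part and $\{b,b'\}$ in another, both in $X$ and in $Y$. In $X'$, the set $\{p,q\}$ must lie in one part and $\{b,b'\}$ in another. The case $X=Y$ is allowed.

**Lemma 3** *If a method has a switch, every continuous additive criterion fails to agree with it throughout some non-empty open subset of $U$.*

*Proof.* Suppose that the output is not a maximizer at some matrix satisfying (i), (ii) or (iii). The same is then true in a neighborhood, and we are done. We may thus assume, by continuity, that $Y$, $X$ and $X'$ are maximizers on the closures in $U$ of their respective regions.

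Take any matrix in region (iii), with entries $x^*,z^*,t^*$. Put $x_0=d(q,a)$ and $c=d(a,b)$. We vary only $x,z,t$, and all matrices used lie in $U$.

First let $x=x_0$. Both $X$ and $Y$ are maximizers at $(z,t)=(c,c)$, $(z^*,c)$ and $(c,t^*)$. The entries $z$ and $t$ are inside different parts of both classifications, so (2) gives $F(X)=F(Y)$ at $(z^*,t^*)$ as well. There $Y$ and $X'$ are both maximizers. Hence $F(X')=F(X)$ at $(x_0,z^*,t^*)$.

Now let $z=z^*$ and put $G(x,t)=F(X')-F(X)$. We have shown that $G(x_0,t^*)=0$. Also $G(x_0,c)=G(x^*,c)=0$, because $X$ and $X'$ are both maximizers at these points. The entries $x$ and $t$ are inside different parts of both $X$ and $X'$, so (2) gives $G(x^*,t^*)=0$. Thus $X$ ties with the output $X'$ throughout region (iii). ∎

**Theorem 1** *Consider either a strict method with $N\ge M+4$, or the centroid or median method with $N=6$ and $M=2$. Every continuous additive criterion, on hierarchies or on partitions, fails to agree with the method throughout a non-empty open set of Euclidean matrices.*

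*Proof.* By Lemma 3 it suffices to find a switch in the interior of the set of Euclidean matrices. We write $pq$ for $\{p,q\}$, and so on.

Let the method be strict. Put $R=\{b,b'\}$, set aside $M-2$ further entities as $E$, and let $L$ consist of all the others except $a$. The low pairs are $pq$ and $qa$, of rank 1, and $aa'$, $ab$ and $bb'$, of rank 2. Let each entry of $d^\circ$ be the midpoint of its interval in Lemma 1, with $\varepsilon$ small. The first phase forms $qa$ and $bb'$ in case (i). It forms $pq$, $aa'$ and $bb'$ in case (ii), and $pq$ and $ab$ in case (iii). By Lemma 2, $d^\circ$ is a switch.

For the centroid and median methods, take the squared distances between

$$p=(-8,0),\quad q=(-4,0),\quad a=(0,0),\quad a'=(0,5),\quad b=(5,0),\quad b'=(8,4).$$

The entries of $pq$ and $qa$ are 16, those of $aa'$, $ab$ and $bb'$ are 25, and all others are at least 41. Links are squared distances between cluster centers. The center of a union is its centroid in the first method, and the midpoint of the two former centers in the second.

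(i) If $qa$ is formed first, then $bb'$ is formed at 25, and $a'$ joins $qa$ at 29. The links from $qaa'$ to $p$ and to $bb'$ are $425/9<2213/36$ for the centroid method and $55.25<56.5$ for the median method. The remaining link is larger, so the parts are $pqaa'$ and $bb'$.

(ii) If $pq$ is formed first, its links are at least 36. Suppose that $aa'$ or $bb'$ is formed next. Its links are at least $31.25$, so the other pair follows. Then $\ell(pq,aa')=42.25$, $\ell(aa',bb')=42.5$ and $\ell(pq,bb')=160.25$. The parts are again $pqaa'$ and $bb'$.

(iii) If $pq$ and then $ab$ are formed, $a'$ joins $ab$ at $31.25$. The links from $aba'$ to $b'$ and to $pq$ are $410/9<554/9$ for the centroid method and $765/16<941/16$ for the median method. The remaining link is 212, so the parts are $pq$ and $aa'bb'$.

Apart from the prescribed ties between entries, all these choices are strict. They persist near the matrix, which is therefore a switch. Adding a small positive constant to all entries gives a switch in the interior of the set of Euclidean matrices. ∎

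Strictness forbids any plateau in the update, so Theorem 1 does not cover methods which coincide with single linkage on part of their domain. We now treat a class containing many such methods.

A *mean rule* is an update $\Phi_{ijk}(u,v,w)=\mu_{ij}(u,v)$ with $\mu_{ij}$ continuous and $\min(u,v)\le\mu_{ij}(u,v)\le\max(u,v)$. These inequalities express space conservation (see Chen and Van Ness 1996). The rule is *size-free* if $\mu_{ij}$ does not depend on $i,j$. A list of numbers can be combined along a binary tree by applying $\mu_{ij}$ at each node whose subtrees have $i$ and $j$ leaves. The rule is *associative* if the result depends only on the multiset of numbers. All power means, and all fixed convex combinations of minimum and maximum, give rules of one of these two kinds.

**Theorem 2** *For a size-free or associative mean rule the following are equivalent.*

*(a) The rule is single linkage.*

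*(b) For every $N$, some continuous additive criterion on hierarchies agrees with it on a dense set of matrices.*

*(c) For $N=6$, some continuous additive criterion on hierarchies or on bipartitions agrees with it on a dense set of matrices.*

*Proof.* Proposition 1 shows that (a) implies (b), and (b) implies (c). Assume that (a) fails. We construct a switch, so that (c) fails by Lemma 3.

We first show that $\varphi=\mu_{11}$ is not the minimum. This is clear for a size-free rule. Suppose that the rule is associative and $\varphi=\min$. In any list, we may begin by combining a smallest number with any other number. The latter can therefore be replaced by the former without changing the result. Repeating this shows that every list combines to its minimum. A list of $i$ copies of $u$ and $j$ copies of $v$ then gives $\mu_{ij}=\min$, contrary to assumption.

Hence there are $c<D_3$ with $h_3=\varphi(c,D_3)>c$. The function $\varphi(c,\cdot)$ takes all values in $[c,h_3]$. Choose $D_2$ with $h_2=\varphi(c,D_2)\in(c,h_3)$. Every $h>c$ close enough to $c$ satisfies $h<h_2<\varphi(h,D_3)$. Choose $D_1$ so that $\varphi(c,D_1)$ is such a number. Then choose $c_0\in(0,c)$ so close to $c$ that $h_1=\varphi(c_0,D_1)$ is also such a number. Finally choose $c_1,c_2$ so that

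$$c_0<c<c_1<c_2<h_1<h_2<\min\{h_3,\varphi(h_1,D_3)\}. \tag{3}$$

Note that $D_r\ge h_r$ for $r=1,2,3$. Consider the matrix of Table 2.

**Table 2. A switch for a mean rule**

| | $q$ | $a$ | $a'$ | $b$ | $b'$ |
|---|---|---|---|---|---|
| $p$ | $c_0$ | $D_1$ | $c_2$ | $D_3$ | $D_3$ |
| $q$ | | $c_0$ | $c_1$ | $D_3$ | $D_3$ |
| $a$ | | | $c$ | $c$ | $D_2$ |
| $a'$ | | | | $D_3$ | $D_3$ |
| $b$ | | | | | $c$ |

(i) If $qa$ is formed first, then

$$\ell(qa,a')\le c_1,\quad \ell(qa,p)=h_1,\quad \ell(qa,b)=h_3,\quad \ell(qa,b')\ge h_2.$$

All links except $\ell(qa,a')$ and $\ell(b,b')$ are at least $c_2$, and so are their means. Hence $qaa'$ and $bb'$ are formed next, in some order. Now $\ell(qaa',p)\le h_1$, while both links to $bb'$ are at least $h_2$. The parts are $pqaa'$ and $bb'$.

(ii) If $pq$ is formed first, then

$$\ell(pq,a)=h_1,\quad \ell(pq,a')\in[c_1,c_2],\quad \ell(pq,b)=\ell(pq,b')=D_3.$$

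The next cluster is $aa'$, $bb'$ or $ab$. In the first case $\ell(aa',b)=h_3$, $\ell(aa',b')\ge h_2$ and $\ell(aa',pq)\ge c_1$. In the second case $\ell(a,bb')=h_2$, and the other links to $bb'$ equal $D_3$. In either case the other of $aa'$ and $bb'$ follows. Then $\ell(pq,aa')\le h_1$, while both links to $bb'$ are at least $h_2$. The parts are $pqaa'$ and $bb'$.

(iii) If $pq$ and then $ab$ are formed, then

$$\ell(ab,a')=h_3,\quad \ell(ab,pq)=\varphi(h_1,D_3),\quad \ell(ab,b')=h_2.$$

So $a'$ joins $pq$. By (3), both links from $pqa'$ exceed $h_2$. The parts are $pqa'$ and $abb'$.

These conclusions rest on strict inequalities and so persist near the matrix, which is a switch. ∎

For example, $(c_0,c,c_1,c_2,D_1,D_2,D_3)=(1,2,3,4,9,10,20)$ satisfies (3) for both $\varphi=\max$ and $\varphi(u,v)=(u+v)/2$. This one matrix is a switch for complete linkage and for both average linkages.

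## 5. The Width of a Criterion

Theorem 1 leaves room for ratios, bottleneck criteria and other non-additive combinations. We now bound the number of statistics that any continuous combination must use.

**Theorem 3** *Fix a strict method and $\varepsilon>0$. Suppose that a criterion of width $k$, on hierarchies or on partitions, agrees with the method at every tie-free matrix with entries in $(1,1+\varepsilon)$. Then*

$$k\ \ge\ \frac14\left\lfloor\frac{N-M+2}{8}\right\rfloor .$$

For small $\varepsilon$, the hypothesis concerns Euclidean data only.

The proof uses the Borsuk–Ulam theorem: a continuous map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ takes the same value at two antipodal points (see Matoušek 2003). Bounding the dimension of real-valued messages goes back to Mount and Reiter (1974) and Abelson (1980). Our construction imitates the set-disjointness problem (see Kushilevitz and Nisan 1997). A single copy of that problem would not suffice, since the summaries of a competing classification may be tailored to the one coordinate that makes it better. We use two copies, one of which overrides the other.

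*Proof.* Let $m=\lfloor(N-M+2)/8\rfloor$, which we may assume positive. Take $m$ *early chains* $p_j',p_j,q_j,q_j'$ and $m$ *late chains* $a_i',a_i,b_i,b_i'$. Set aside $M-2$ other entities as $E$. Let $R$ consist of all $q_j,q_j',b_i'$. Let $L$ consist of all $p_j',a_i',a_i$ and any unused entities. The low pairs are:

- the three consecutive pairs of early chain $j$, of rank $j$;
- the pairs $a_ip_j'$ for all $j$, and $a_ia_l$ for $l<i$, of rank $m+2i-1$;
- the three consecutive pairs of late chain $i$, of rank $m+2i$.

Each entry equals the midpoint of its interval in Lemma 1, except that we add

$$\eta x_j,\quad \eta y_j,\quad \eta z_i,\quad \eta t_i$$

to the entries of $p_j'p_j$, $q_jq_j'$, $a_i'a_i$ and $b_ib_i'$ respectively. The vectors $x,y,z,t$ range over $[-2,2]^m$, and $\eta>0$ is small enough to keep each entry in its interval.

Suppose that a chain still consists of singletons when its rank is reached. Either its middle pair is fused, and we say that it *fires*, or both its end pairs are fused. It fires if the smaller of its two parameters is positive, and does not fire if that parameter is negative. Both outcomes are possible if that parameter is zero. We need three kinds of run.

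(1) *No chain fires.* Each $p_j'$ is paired with $p_j$ and each $a_l$ with $a_l'$. So no fusion of rank $m+2i-1$ is possible. Call the output $X$.

(2) *Only late chain $i$ fires.* Each $a_l$ is paired with $a_l'$ or $b_l$, and again only fusions within chains occur in the first phase. Call the output $X_i$.

(3) *Early chain $j$ is the only early chain to fire.* Then $p_j'$ remains a singleton and is fused with $a_1$ at rank $m+1$. The only fusion left at rank $m+2$ is $b_1b_1'$. Next $p_j'a_1$ absorbs $a_2$, then $b_2b_2'$ is formed, and so on. These steps have no ties and do not depend on $z$ or $t$. Call the output $Y_j$.

Lemma 2 applies in each case. In $X$, all $p_l$ are in the left part and all $b_l$ in the right part. The parts of $X_i$ differ from these only in that $b_i$ is on the left. Those of $Y_j$ differ only in that $p_j$ is on the right. It follows that:

- for $X$ and $Y_j$, the vector $z$ affects $F$ only through the left summary, which does not depend on $y$ or $t$;
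- for $X$ and $X_i$, the vector $y$ affects $F$ only through the right summary, which does not depend on $x$ or $z$.

Let $x^j$ have coordinate $j$ equal to $0$ and all others equal to $-2$. Let $t^i$ have coordinate $i$ equal to $2$ and all others equal to $-2$. Let $\lambda_j(z)$ be the pair of left summaries of $X$ and $Y_j$ when $x=x^j$. Let $\rho_i(y)$ be the pair of right summaries of $X$ and $X_i$ when $t=t^i$. These are continuous maps from $[-1,1]^m$ to $\mathbb R^{2k}$.

Say that such a map $\theta$ *confuses* coordinate $l$ if $\theta(\xi)=\theta(-\xi)$ for some $\xi$ with $\xi_l>0$. It confuses all but at most $2k$ coordinates. Indeed, given any $2k+1$ coordinates, the Borsuk–Ulam theorem provides a unit vector $\xi$ supported on them with $\theta(\xi)=\theta(-\xi)$, and one of $\pm\xi$ has a positive coordinate.

Suppose that $m>4k$. There are at most $4km<m^2$ pairs $(i,j)$ for which $\lambda_j$ does not confuse $i$ or $\rho_i$ does not confuse $j$. So there are $i,j$ and $y,z\in[-1,1]^m$ such that

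$$z_i>0,\qquad y_j>0,\qquad \lambda_j(z)=\lambda_j(-z),\qquad \rho_i(y)=\rho_i(-y).$$

Consider the matrices with parameters

$$d_1=(x^j,-y,z,t^i),\qquad d_2=(x^j,y,z,t^i),\qquad d_3=(x^j,y,-z,t^i).$$

In all three, each chain other than early chain $j$ and late chain $i$ has a unique smallest entry, with parameter $-2$, and does not fire.

In $d_1$, early chain $j$ has the unique smallest entry $q_jq_j'$, and late chain $i$ has the unique smallest entry $a_ib_i$. Thus $d_1$ is tie-free with output $X_i$, and $F(X_i,d_1)>F(X,d_1)$. Since $\rho_i(y)=\rho_i(-y)$, we obtain $F(X_i,d_2)>F(X,d_2)$.

Increasing $x_j$ slightly turns $d_2$ into a tie-free matrix with output $Y_j$. By continuity,

$$F(Y_j,d_2)\ge F(X_i,d_2)>F(X,d_2).$$

Since $\lambda_j(z)=\lambda_j(-z)$, it follows that $F(Y_j,d_3)>F(X,d_3)$.

But decreasing $x_j$ slightly turns $d_3$ into a tie-free matrix in which no chain fires. Continuity gives $F(X,d_3)\ge F(Y_j,d_3)$, a contradiction. ∎

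For the matching upper bound, consider the four strict methods of Table 1. Their link $\ell(A,B)$ depends only on the entries within $A\cup B$ and on the subtrees on $A$ and $B$, and not on the order of the fusions. For the three linkages it is the maximum, the mean or a tree-weighted mean of the entries between $A$ and $B$. For Ward's method it is

$$\frac{|A||B|}{|A|+|B|}\big(2\bar d(A,B)-\bar d(A,A)-\bar d(B,B)\big),$$

where $\bar d$ is the mean over ordered pairs, the zero diagonal included. These expressions satisfy (1) for any order of fusions. In any hierarchy we can thus define the *level* of a non-singleton cluster as the link between its two children.

**Theorem 4** *For complete linkage, both average linkages and Ward's method, some criterion of width $N$ on hierarchies agrees with the method at every tie-free matrix. The least such width is therefore $\Theta(N)$.*

*Proof.* A *schedule* of a hierarchy is an ordering of its fusions in which each cluster is formed after its children. At a step of a schedule, consider a family of pairs of current clusters which includes the fused pair. The *excess* is the link of the fused pair minus the smallest link in the family.

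Let $X$ have parts $A$ and $B$. Let $e_A$ be the minimum, over the schedules of the subtree on $A$, of the largest excess relative to all current pairs within $A$. Put $e_A=0$ if $A$ is a singleton, and define $e_B$ likewise. Let $e$ be the minimum, over the schedules of $X$, of the largest excess relative to the current pairs which are siblings in $X$ or lie in different parts. Set

$$F(X,d)=-e_A-e_B-e.$$

The summary of a part $C$ consists of $e_C$ and the $|C|-1$ levels within $C$. Links between clusters in different parts are obtained from $d^X$ and these levels by (1). Hence $e$ is a continuous function of $d^X$ and the summaries, and $F$ has width $N$.

Clearly $F\le0$, with equality for an output. Conversely, let $d$ be tie-free and $F(X,d)=0$. Take schedules $\pi,\pi_A,\pi_B$ with zero excess. Assume inductively that the fusions of $\pi$ made so far are those of the run, and form initial segments of $\pi_A$ and $\pi_B$.

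The next fusion of $\pi$ has a link no larger than that of any current pair in different parts. Nor is it larger than the links of the next fusions of $\pi_A$ and $\pi_B$, where these exist, as they join current siblings. Those two links are smallest within $A$ and within $B$. So the next fusion of $\pi$ has the smallest link overall, and is the next fusion of the run. If it lies within $A$, the next fusion of $\pi_A$ also has the smallest link overall, and the two coincide since there is no tie. The same holds for $B$. By induction, $X$ is the output. ∎

## 6. The Role of Continuity and of Precision

Continuity can be dropped from Theorem 1, for strict methods and larger $N$, if all outputs at a tie must be optimal. The criterion may then take its values in any totally ordered abelian group. This covers lexicographic combinations of additive criteria.

**Theorem 5** *Let the method be strict and $N\ge M+14$. No additive criterion with values in a totally ordered abelian group both agrees with the method at all tie-free matrices and is maximized by every output at all other matrices.*

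*Proof.* Use the construction of Theorem 3 with $m=2$, $z_2=-1$, $t_2=-2$ and $z_1,t_1\in\{-1,1\}$. Let $y^l$ have coordinate $l$ equal to $1$ and the other equal to $-1$. Let $G(j,l)$ be $F(X_1)-F(X)$ at $x=x^j$, $y=y^l$ and $z_1=t_1=1$.

If $j\ne l$, the matrix is tie-free with output $X_1$, so $G(j,l)>0$.

If $j=l$, early chain $j$ may fire or not. So $Y_j$ is an output for all four values of $(z_1,t_1)$, and $X$ is an output for the three values other than $(1,1)$. By (2), $F(X)=F(Y_j)$ at $(1,1)$ as well. There $X_1$ is also an output, so $G(j,j)=0$.

The vectors $x$ and $y$ act inside different parts of both $X$ and $X_1$. Thus (2) gives $0=G(1,1)+G(2,2)=G(1,2)+G(2,1)>0$, a contradiction. ∎

For fusion sums, neither continuity nor any condition at ties is needed. The argument is related to Debreu's (1954) observation that a lexicographic order need not have a real utility function.

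**Theorem 6** *For a strict method and $N\ge4$, no real-valued fusion sum agrees with the method at all tie-free matrices. Moreover, let $N=4$ and $n\ge2$, and consider complete or average linkage. If a fusion sum with integer-valued terms agrees with the method at all tie-free matrices with entries in $\{1,\dots,8n\}$, then one of its terms takes a value of modulus at least $2^{n-4}$ on such entries.*

*Proof.* Take entities $1,2,3,4$. Give $x=d(1,2)$, $z=d(2,3)$ and $y=d(3,4)$ rank 1. Give the pairs $13$, $24$ and $14$ ranks 2, 3 and 4. Give all other pairs distinct higher ranks, and fix all entries except $x,y,z$.

If $\min(x,y)<z$, the output is a fixed hierarchy $X$ containing $12$, $34$ and $1234$. If $z<\min(x,y)$, it is a fixed hierarchy $Y$ containing $23$, $123$ and $1234$. In both hierarchies $x$, $y$ and $z$ occur in three different terms. Hence

$$F(X)-F(Y)=\alpha(x)+\beta(y)+\gamma(z),$$

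where $\alpha$ and $\beta$ are each the difference of two terms.

Choose $u_1<z_1<u_2<\dots<z_{n-1}<u_n$ in $I_1$. For $z=z_i$, the values $(x,y)=(u_i,u_n)$ and $(u_n,u_i)$ give $X$, while $(u_{i+1},u_{i+1})$ gives $Y$. All three matrices are tie-free. Therefore

$$\alpha(u_i)-\alpha(u_{i+1})>\beta(u_{i+1})-\beta(u_n),\qquad \beta(u_i)-\beta(u_{i+1})>\alpha(u_{i+1})-\alpha(u_n).$$

Put $S_i=\alpha(u_i)+\beta(u_i)-\alpha(u_n)-\beta(u_n)$. Adding the two inequalities gives $S_i>2S_{i+1}$. Hence $S_{n-1}>0$ and $S_1\ge2^{n-2}S_{n-1}$. We can let $n$ grow while keeping the first point and the last two points $u$ fixed. This leaves $S_1$ and $S_{n-1}$ unchanged, which is a contradiction.

For the second assertion take $u_i=2i-1$, $z_i=2i$, $d(1,3)=4n$, $d(2,4)=6n$ and $d(1,4)=8n$. Both methods then behave as above. By integrality $S_{n-1}\ge2$, so $S_1\ge2^{n-1}$. The result follows because $S_1$ is a signed sum of eight values of terms. ∎

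Exponentially varying scores do give a criterion when the precision is fixed in advance, by the usual device for encoding a lexicographic order. For a non-singleton cluster $C$ of a hierarchy, let $h(C)$ be the largest level in its subtree.

**Proposition 2** *Take one of the four methods of Theorem 4 and $\delta>0$. The continuous additive criterion*

$$F_\delta(X,d)=\sum_{C\in X,\ 1<|C|<N}N^{-h(C)/\delta}$$

*agrees with the method whenever, at each step, the smallest link is at least $\delta$ below all others.*

*Proof.* Let $X$ differ from the output. Consider the first fusion of the run which is not a fusion of $X$, and let $w$ be its level. It is not the last fusion. Earlier fusions contribute equally to both hierarchies. Levels do not decrease along a run of a strict method, so this fusion contributes $N^{-w/\delta}$ to the output.

Every remaining cluster of $X$ has in its subtree a fusion of two current clusters other than the pair chosen by the run. It therefore has $h\ge w+\delta$. There are fewer than $N$ such clusters, so together they contribute less than $N^{-w/\delta}$. ∎

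By Theorem 1, when $N\ge6$ no single continuous additive criterion serves for all $\delta$.

## 7. Conclusions

The optimality of single linkage for the sum of splits has no continuous additive counterpart for the six other classical methods. Nor has it one for any other size-free or associative mean rule. For complete linkage, average linkage and Ward's method, non-additive criteria help only if they keep a number of continuous statistics proportional to $N$. That is the order needed to record all the fusion levels and check the run. In this sense the remark of Hansen, Jaumard and Frank, that these methods are greedy without an objective function, is a theorem.

Two cases are not settled here. Our Euclidean examples vary freely in dimension $N-1$, so they do not exclude criteria designed only for data of a fixed low dimension. We also do not know whether a discontinuous additive criterion, other than a fusion sum, can agree with a strict method at all tie-free matrices when nothing is required at ties.
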